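# Fictitious Play without Regret: Random Matching in Diverse Populations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discrete-time fictitious play when agents are randomly matched and each observes only her own opponents. In any finite game played by continuum populations, either the share of some population that switches strategy in one round has limit superior one, or the average agent switches $O(\sqrt T)$ times in $T$ rounds. Diverse initial beliefs, such as those produced by an arbitrarily small normal shock, exclude the first case.

Suppose initial beliefs are diverse and have finite mean. Then expected regret is $O(\sqrt T)$, and average play approaches coarse correlated equilibrium, in every game. In zero-sum games the duality gap is $O(T^{-1/2})$, a rate that two-player fictitious play can miss. In a single population, current play converges to a regular ESS at rate $t^{-1/2}$, globally if the ESS is fully mixed and from a sufficiently strong prior otherwise. For two-player games in populations of $N$ agents, with initial beliefs drawn independently from such a distribution, expected regret per round is $O(T^{-1/2}+\sqrt{\log(NT)/N})$.

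*Journal of Economic Literature* classification numbers: C72, C73, D83.

Keywords: Fictitious Play, Random Matching, Regret, Aggregation, Evolutionary Stability.

## 1 Introduction

Fictitious play (Brown, 1951) has well known defects as a model of learning. Two players who use it can miscoordinate in every round and earn less than any fixed strategy would have given them. Their beliefs can converge to a mixed equilibrium while their actions cycle (Fudenberg and Kreps, 1993).

It can be slow even in zero-sum games, where Robinson (1951) proved that beliefs converge. Karlin (1959) conjectured the rate $T^{-1/2}$. This holds for special classes of games (for example, Abernethy, Lai and Wibisono, 2021). It fails with adversarial tie-breaking (Daskalakis and Pan, 2014), and also when there are no ties after the first round (Wang, 2025). Abernethy, Lazarsfeld and Wibisono (2026) show that no positive exponent is valid for all games.

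Hopkins (1995) argued that aggregation over a randomly matched population can repair some of the defects of individual learning. He showed that the aggregate follows a "positive definite" dynamic, under which regular Evolutionarily Stable Strategies (ESSs) are locally stable. His derivation makes two simplifications: agents update as though they saw the whole population, and time is continuous. Ramsza and Seymour (2010) and Perepelitsa (2019) also work with continuous-time approximations, and obtain convergence of play in $2\times2$ games. But miscoordination is a discrete-time phenomenon. In continuous time even two fictitious players have no regret (Viossat and Zapechelnyuk, 2013). Fudenberg and Takahashi (2011) treat private histories directly, but for stochastic fictitious play, whose best replies are already smooth. These results leave open what matching itself achieves.

Here we keep discrete time, exact best replies and private histories. Our main result, Proposition 1, holds for continuum populations in every finite game. Provided only that the share of agents who switch in a round stays bounded away from one, the expected number of switches on any set of $T$ dates is $O(\sqrt T)$. The one-off normal shock to beliefs used by Hopkins is enough to secure this proviso. For a given shock and number of players, the constant is polynomial in the size of the payoff table and uniform over payoffs in $[0,1]$. Square-root regret and Karlin's rate follow.

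We then draw three further conclusions. Current play, as well as beliefs, converges to regular ESSs, globally when they are fully mixed, and at a mixed regular ESS the order $\sqrt T$ is exact (Proposition 2). The regret and convergence results extend to exponential weights with arbitrary fixed learning rates (Proposition 3). For two-player games a version of the bound holds in finite populations over exponentially long horizons (Proposition 4).

Two ingredients are borrowed. The first is that a fictitious player who seldom switches has little regret (Fudenberg and Levine, 1995; Monderer, Samet and Sela, 1997). The second is that growing noise in the weights makes switching rare. This goes back to Hannan (1957), and the closest versions are the random-walk perturbations of Devroye, Lugosi and Neu (2013) and the sampled fictitious play of Li and Tewari (2018).

In that literature the noise is supplied by the designer of the algorithm. Under random matching it is supplied by the opponents' disagreement, and it vanishes whenever they act alike. Dispersed beliefs make a population change strategy slowly, and slow change produces the disagreement that disperses beliefs. Our main task is to turn this circular argument into an inequality that bounds the amount of switching by its own square root.

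## 2 Learning and Regret

There are $K\ge1$ populations, and population $k$ has $n_k\ge2$ strategies. A *profile* $j$ lists one strategy from each population, so there are $r=n_1\cdots n_K$ profiles. An agent of population $k$ who plays $i$ and meets profile $j$ receives $a^k(i,j)\in[0,1]$. With $K=1$ this is a symmetric two-player game with payoff matrix $A$. An ordinary $K$-player game is the case in which $a^k$ ignores the $k$th entry of $j$. We omit the superscript $k$ where possible.

At each date $t=0,1,\dots$ an agent holds a vector of weights $w(t)$. She plays the strategy $i(t)$ of highest weight, breaking ties in favour of the lowest index. On meeting the profile $J(t)$ she sets

$$w_i(t+1)=w_i(t)+a(i,J(t))\quad\text{for all } i. \tag{1}$$

She *switches* at $t$ if $i(t+1)\ne i(t)$. Her *regret* is

$$R(T)=\max_i\sum_{t<T}a(i,J(t))-\sum_{t<T}a(i(t),J(t)).$$

Write $W(t)=\max_iw_i(t)$, and let $\omega=\max_iw_i(0)-\min_iw_i(0)$ be the range of her initial weights. The following observation is the one credited above to Fudenberg and Levine and to Monderer, Samet and Sela.

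**Lemma 1** *At every date,*

$$0\le W(t+1)-W(t)-a(i(t),J(t))\le \mathbf 1\{i(t+1)\ne i(t)\}. \tag{2}$$

*Consequently $R(T)$ is at most $\omega$ plus the number of switches at dates $t<T$.*

**Proof:** The new weight of $i(t)$ is $W(t)+a(i(t),J(t))$. It is at most $W(t+1)$, with equality if there is no switch. In any case $W$ rises by at most one. This proves (2). Now sum over $t$ and use $\max_i[w_i(T)-w_i(0)]\le W(T)-W(0)+\omega$. □

A *comparison* $\alpha$ is a pair of strategies $i<i'$ in one population. Define

$$p_\alpha(w)=w_i-w_{i'},\qquad d_\alpha(j)=a(i,j)-a(i',j)\in[-1,1].$$

An agent *crosses* $\alpha$ at $t$ if exactly one of $p_\alpha(w(t))$ and $p_\alpha(w(t+1))$ is nonnegative. Every switch involves a crossing, and a crossing requires $|p_\alpha(w(t))|\le1$.

## 3 Matching Schemes

Our scheme is Story 3 of Fudenberg and Kreps (1993): everyone is rematched each round and sees only her own match. Until Section 7 each population is a continuum, which we describe by the law of a representative agent.

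Let $x^k(t)$ be the law of $i(t)$ in population $k$, and let $\pi_t$ be the product of the $x^k(t)$. The profile $J(t)$ has law $\pi_t$ and is independent of the agent's initial weights and earlier matches. Together with (1) and the initial distributions, this determines the process. The sequence $\pi_t$ is deterministic, and $w(t)$ is a sum of independent vectors. Let $s^k(t)$ be the share of population $k$ that switches at $t$, and put $s(t)=\sum_ks^k(t)$.

Hopkins (1995, equation (6)) replaces the increment in (1) by its mean, as in his Story 2a, where each agent has infinitely many matches per round. In discrete time the difference matters.

**An Example.** Let $K=1$ and $A=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Suppose that $w_1-w_2$ is initially normal with mean $\mu$ and variance $2\eta^2$. Under Story 2a its variance never changes, and its mean moves by $1-2x_1(t)$ each round. If $\Phi$ is the standard normal distribution function and $0<\eta\le1/4$, the equation

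$$\mu=\Phi\big(\mu/(\sqrt2\,\eta)\big)-\tfrac12$$

has a positive root. Starting from this root, $x_1(t)$ alternates between $\frac12+\mu$ and $\frac12-\mu$ for ever. The average payoff is $\frac12-2\mu^2$, whereas either fixed strategy earns $\frac12$ on average. Regret therefore grows linearly.

So heterogeneous priors do not suffice. Under Story 3 we need them only to stop the whole population from switching at once.

**Definition:** Population $k$ is *diverse* if the support of $w(0)$ contains $\binom{n_k}{2}+1$ points such that, for every comparison $\alpha$ of that population, their values of $p_\alpha$ are pairwise more than 2 apart.

These points may carry arbitrarily little of the distribution. In particular, any distribution with full support is diverse.

**Lemma 2** *For a diverse population there are $\rho>0$ and a continuous function $f:\mathbf R^{n_k}\to[0,1]$, periodic in each coordinate, such that an agent with $f(w(t))>0$ does not switch at $t$, and*

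$$\mathbb Ef(w(0)+u)\ge\rho\quad\text{for all }u\in\mathbf R^{n_k}. \tag{3}$$

*Hence $s^k(t)\le1-\rho$ for all $t$.*

**Proof:** Choose $\ell$ so large that the separation in the definition also holds modulo $\ell$. Put

$$f(w)=\min\Big\{1,\ \min_\alpha\big(\operatorname{dist}(p_\alpha(w),\ell\mathbf Z)-1\big)^+\Big\}.$$

If $f(w)>0$, then every $|p_\alpha(w)|$ exceeds one, and no switch is possible.

Translate the distinguished points by $u$. Each comparison makes $f$ vanish at no more than one of them, so $f$ is positive at some translated point. The expectation in (3) is therefore positive. It is continuous and periodic in $u$, so it has a positive minimum. The last assertion follows by conditioning on $w(t)-w(0)$, which is independent of $w(0)$. □

## 4 Population Fictitious Play

We begin with a deterministic lemma about population shares, which will serve for finite populations as well.

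Let $c_{\alpha j}(t)$ be the share of the relevant population that meets $j$ and crosses $\alpha$ at date $t$. With $c(t)=\sum_{\alpha,j}c_{\alpha j}(t)$, we have

$$|\pi_{t+1}(j)-\pi_t(j)|\le s(t)\le c(t). \tag{4}$$

Let $v_\alpha(t)\le1$ be the variance of $d_\alpha$ under $\pi_t$. We measure the dispersion created by matching by

$$\sigma_\alpha(t)=\Big(1+\sum_{u<t}v_\alpha(u)\Big)^{1/2}.$$

Since $v_\alpha(t)=\sigma_\alpha(t+1)^2-\sigma_\alpha(t)^2\le 1$,

$$\sigma_\alpha(t+1)\le\sqrt2\,\sigma_\alpha(t),\qquad \sum_{t<\tau}\frac{v_\alpha(t)}{\sigma_\alpha(t)}\le3\sigma_\alpha(\tau). \tag{5}$$

We also follow a *reference profile* $j^*(t)$. At date 0 it is a most probable profile. It is retained as long as its probability is at least $1/(2r)$. At any date when this fails, it is replaced by a currently most probable profile, with ties resolved in a fixed order. Put $m_\alpha(t)=d_\alpha(j^*(t))$. Since $\pi_t(j^*(t))\ge1/(2r)$, the squared distance between $m_\alpha(t)$ and the mean of $d_\alpha$ is at most $2rv_\alpha(t)$. Thus

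$$\sum_j\pi_t(j)\,[d_\alpha(j)-m_\alpha(t)]^2\le3r\,v_\alpha(t). \tag{6}$$

Call $j$ *atypical* for $\alpha$ at $t$ if $|d_\alpha(j)|<2|d_\alpha(j)-m_\alpha(t)|$, and define

$$Y_\alpha(\tau)=\sum_{t<\tau}\ \sum_{j\text{ atypical}}|d_\alpha(j)-m_\alpha(t)|\,c_{\alpha j}(t).$$

**Lemma 3** *Let $B\ge1$ and $0<\delta\le1/(2r)$. Suppose that for all $t<T$, all $\tau\le T$, and all $\alpha$ and $j$:*

1. *some profile has probability at least $\delta$ under both $\pi_t$ and $\pi_{t+1}$;*
2. *$c_{\alpha j}(t)\le B|d_\alpha(j)|/\sigma_\alpha(t)$;*
3. *$Y_\alpha(\tau)\le B\sigma_\alpha(\tau)$.*

*Then every set of dates $D\subseteq\{0,\dots,T-1\}$ satisfies*

$$\sum_{t\in D}c(t)\le8r^9B\delta^{-1/2}\sqrt{|D|}.$$

**Proof:** Let $\Lambda_T$ be the largest value of $|D|^{-1/2}\sum_{t\in D}c(t)$ over nonempty sets $D$ of dates before $T$. It is finite, and we bound it in terms of itself. Fix $\alpha$, omit it from the notation, and let $1\le\tau\le T$.

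*Step 1: changes of the reference profile create dispersion.* We claim that

$$\sum_{0<t<\tau}|m(t)-m(t-1)|\le6r^3\delta^{-1/2}\Lambda_T\,\sigma(\tau). \tag{7}$$

Fix distinct profiles $j,j'$, and put $\Delta=|d(j)-d(j')|$. Suppose the reference changes from $j$ to $j'$ at $\ell$ dates before $\tau$. Let $t_1$ be one of these dates, and let $t_0<t_1$ be the date at which $j$ last became the reference. Then

$$\pi_{t_0}(j)\ge\tfrac1r,\qquad \pi_t(j)\ge\tfrac1{2r}\ \ (t_0\le t<t_1),\qquad \pi_{t_1}(j)<\tfrac1{2r},\qquad \pi_{t_1}(j')\ge\tfrac1r.$$

Let $t'$ be the last date in $[t_0,t_1)$ at which $j'$ has probability below $1/(2r)$. If there is no such date, let $t'=t_0$. Between $t'$ and $t_1$, the probability of $j'$ in the first case, or of $j$ in the second, changes by at least $1/(2r)$. By (4),

$$\sum_{t'\le t<t_1}c(t)\ge\frac1{2r}. \tag{8}$$

For every $t\in[t',t_1)$ we have $\pi_t(j)\ge\delta$ and $\pi_{t+1}(j')\ge\delta$. Let $h$ be the profile given by Condition 1 at $t$. If $\bar d$ is the mean of $d$ under $\pi_t$, then

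$$[d(j)-d(h)]^2\le2[d(j)-\bar d]^2+2[d(h)-\bar d]^2\le2v(t)/\delta.$$

In the same way $[d(h)-d(j')]^2\le2v(t+1)/\delta$. Hence

$$\Delta^2\le4[v(t)+v(t+1)]/\delta. \tag{9}$$

The $\ell$ intervals $[t',t_1)$ are disjoint. Call their union $D$, and note that $t+1<\tau$ for $t\in D$. Summing (8) and (9) gives

$$\frac{\ell}{2r}\le\Lambda_T\sqrt{|D|},\qquad \Delta^2|D|\le\frac{8\sigma(\tau)^2}{\delta}.$$

So $\ell\Delta\le6r\delta^{-1/2}\Lambda_T\sigma(\tau)$. There are fewer than $r^2$ pairs $(j,j')$, and (7) follows.

*Step 2: crossings are bounded by dispersion.* Put

$$G(\tau)=\sum_{t<\tau}\sum_j|d(j)|\,c_j(t).$$

Let $F(t)$ be the share of agents with $p(w(t))\ge0$. A crossing has the direction of its increment, so $F(t+1)-F(t)=\sum_j\operatorname{sgn}(d(j))\,c_j(t)$. Therefore

$$G(\tau)=\sum_{t<\tau}m(t)[F(t+1)-F(t)]+\sum_{t<\tau}\sum_j[d(j)-m(t)]\operatorname{sgn}(d(j))\,c_j(t).$$

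Sum the first term by parts, using $|F-\frac12|\le\frac12$ and $|m|\le1$. It is at most one plus half the left side of (7). In the second term, the atypical profiles contribute at most $Y(\tau)$. The others satisfy $|d(j)-m(t)|\le|d(j)|/2$, so they contribute at most $G(\tau)/2$. Rearranging and using Condition 3 gives

$$G(\tau)\le\Gamma\sigma(\tau),\qquad\text{where }\ \Gamma=4B+6r^3\delta^{-1/2}\Lambda_T. \tag{10}$$

*Step 3: past crossings slow down future ones.* If $d(j)=0$, then $c_j\equiv0$. Otherwise Condition 2, (10) and (5) give, for $t<T$,

$$c_j(t)\sum_{u\le t}c_j(u)\le\frac{B|d(j)|}{\sigma(t)}\cdot\frac{\Gamma\sigma(t+1)}{|d(j)|}\le\sqrt2\,B\Gamma.$$

For any set $D$ of dates before $T$, it follows that

$$\Big(\sum_{t\in D}c_j(t)\Big)^2\le2\sum_{t\in D}c_j(t)\sum_{u\le t}c_j(u)\le3B\Gamma|D|.$$

There are at most $r^3/2$ pairs $(\alpha,j)$. Taking square roots and summing over them yields

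$$\Lambda_T^2\le r^6B\Gamma=4r^6B^2+6r^9B\delta^{-1/2}\Lambda_T.$$

Hence $\Lambda_T\le2r^3B+6r^9B\delta^{-1/2}\le8r^9B\delta^{-1/2}$. □

In the continuum, Conditions 2 and 3 always hold. This gives the main result.

**Proposition 1** *In any finite game, and from any initial distributions of weights, exactly one of the following holds.*

(i) *$\limsup_{t\to\infty}s^k(t)=1$ for some population $k$.*

(ii) *There is a constant $\Lambda$ such that, for every finite set of dates $D$,*

$$\sum_{t\in D}s(t)\le\Lambda\sqrt{|D|}. \tag{11}$$

*Alternative* (ii) *holds in each of the following cases.*

(a) *Every population is diverse. The same $\Lambda$ then serves for all translates of the initial distributions.*

(b) *Arbitrary initial weights are perturbed by independent $N(0,\eta^2)$ shocks, one for each strategy, with $\eta>0$. One can then take*

$$\Lambda=720\,r^{11}(1+1/\eta)\,e^{K/(2\eta^2)}.$$

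(c) *$K=1$, the game is generic in the sense that each $d_\alpha$ is one-to-one, and at infinitely many dates two or more strategies have positive share.*

**Proof:** Inequality (11) allows at most $\Lambda^2/\epsilon^2$ dates with $s(t)\ge\epsilon$. So (ii) implies $s(t)\to0$ and excludes (i).

We use the Berry–Esseen theorem. For independent centred variables $X_u$ of total variance $V>0$, the distribution function of their sum is uniformly within $V^{-3/2}\sum\mathbb E|X_u|^3$ of that of $N(0,V)$ (see Shevtsova, 2010, for the constant). Apply it to $\sum_{u<t}d_\alpha(J(u))$, whose centred terms are bounded by 2. An interval $I$ of length one then has probability at most $\min\{1,4.4/\sqrt V\}$, where $V=\sigma_\alpha(t)^2-1$. Thus

$$\Pr\Big[\sum_{u<t}d_\alpha(J(u))\in I\Big]\le\frac5{\sigma_\alpha(t)}. \tag{12}$$

An agent who meets $j$ crosses $\alpha$ only if $p_\alpha(w(t))$ lies in a certain interval of length $|d_\alpha(j)|\le1$. Conditioning on $w(0)$ and using the independence of $J(t)$, we obtain

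$$c_{\alpha j}(t)\le b\,\pi_t(j)\,|d_\alpha(j)|/\sigma_\alpha(t). \tag{13}$$

Here $b=5/d_{\min}$, where $d_{\min}$ is the least nonzero value of $|d_\alpha(j)|$, or one if there is none.

For atypical $j$ we have $|d-m|\,|d|\le2(d-m)^2$. So (13), (6) and (5) imply

$$Y_\alpha(\tau)\le6rb\sum_{t<\tau}\frac{v_\alpha(t)}{\sigma_\alpha(t)}\le18rb\,\sigma_\alpha(\tau).$$

Conditions 2 and 3 of Lemma 3 therefore hold with $B=18rb$, whatever the initial distributions.

Suppose (i) fails. Then for some $\rho>0$ we have $s^k(t)\le1-\rho$ for all $k$ from some date onward. Treat that date as date zero, since the earlier dates only add a constant to $\Lambda$. At any two consecutive dates, some strategy of population $k$ has share at least $\rho/n_k$ at both. Condition 1 holds with $\delta=\rho^K/(2r)$, and Lemma 3 gives (ii).

(a) This follows from Lemma 2, in which $\rho$ is unaffected by translation.

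(b) The shock to $p_\alpha$ has a symmetric unimodal density $\phi$ with $\phi(0)\le1/(2\eta)$. Therefore

$$\sum_{l\in\mathbf Z}\ \sup_{[l,l+1]}\phi\le1+2\phi(0)\le1+1/\eta.$$

By (12), the density of $p_\alpha(w(t))$ is at most $5(1+1/\eta)/\sigma_\alpha(t)$. So (13) holds with $b=5(1+1/\eta)$.

Now take a strategy $i$ with $x^k_i(t)\ge1/n_k$. Let $x'$ be the share of agents for whom $i$ leads all other strategies by more than one. These agents also play $i$ at $t+1$. If the mean of the $i$th shock were raised by one, with the law of the matches held fixed, this event would have probability $x_i^k(t)$. The likelihood ratio of that change has second moment $e^{1/\eta^2}$, so the Cauchy–Schwarz inequality gives $x_i^k(t)^2\le x'e^{1/\eta^2}$. Condition 1 thus holds with $\delta=e^{-K/\eta^2}/r^2$. Substitution in Lemma 3 gives the stated constant.

(c) Some pair $j\ne j'$ have positive share together at infinitely many dates. After $m$ of those dates, the support of the weights contains an arithmetic progression of $m+1$ points, whose step is the difference between columns $j$ and $j'$ of $A$. By genericity this step changes every $p_\alpha$. For large $m$ the population is therefore diverse, and Lemma 2, applied from that date, excludes (i). □

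Some heterogeneity is necessary, since identical agents simply reproduce ordinary fictitious play. Part (c) shows how little is needed. In a generic symmetric game, the bound can fail only if play is unanimous at every date from some point onward.

Write $\bar x(T)=T^{-1}\sum_{t<T}x(t)$. A distribution over profiles is an *$\epsilon$-coarse correlated equilibrium* if no player gains more than $\epsilon$ by committing in advance to a fixed strategy.

**Corollary 1** *Suppose that every population is diverse and has $\mathbb E\omega^k<\infty$. Put*

$$\epsilon(T)=\frac{\Lambda}{\sqrt T}+\frac1T\sum_k\mathbb E\omega^k.$$

*Then $\sum_k\mathbb ER^k(T)\le T\epsilon(T)$, and each regret is nonnegative. In any $K$-player game, $T^{-1}\sum_{t<T}\pi_t$ is an $\epsilon(T)$-coarse correlated equilibrium. In any two-player constant-sum game with row payoff matrix $A$,*

$$\max_i\,(A\bar x^2(T))_i-\min_j\,(A^\top\bar x^1(T))_j\le\epsilon(T).$$

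**Proof:** The upper bound is Lemma 1 combined with (11). Nonnegativity follows from (2) and $\max_i[w_i(T)-w_i(0)]\ge W(T)-W(0)$.

An agent's action is independent of her current opponents, so her expected payoff at $t$ is her population's payoff under $\pi_t$. The gain from a fixed deviation is therefore at most $\mathbb ER^k(T)/T$. In the constant-sum case, add the two players' largest gains. □

## 5 Evolutionary Stability

Corollary 1 concerns time averages. Hopkins's interpretation of mixed equilibrium asks for more, namely that the shares in use at a given date approach the equilibrium. Throughout this section $K=1$ and there are $n$ strategies.

A mixed strategy $q$ is an *ESS* if $q\cdot Aq\ge x\cdot Aq$ for all mixed strategies $x$, and $q\cdot Ax>x\cdot Ax$ whenever equality holds and $x\ne q$. It is *regular* if its support $I_q$ contains all pure best replies to $q$. Let

$$U=\Big\{z\in\mathbf R^n:\ \sum_iz_i=0,\ \ z_i=0\text{ for }i\notin I_q\Big\},$$

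and let $\Pi$ be the orthogonal projection onto $U$. For an ESS there is $\kappa>0$ such that

$$z\cdot Az\le-\kappa|z|^2\qquad\text{for all }z\in U \tag{14}$$

(Hopkins, 1995, Lemma 3). In particular, $\Pi A$ is invertible on $U$.

**Proposition 2** *Let the population be diverse with $\mathbb E\omega<\infty$, and let $q$ be a regular ESS. Then*

$$x(t)=q+O(t^{-1/2})$$

*in each of the following cases.*

(a) *The time average $\bar x(T)$ converges to $q$.*

(b) *$q\cdot Ax>x\cdot Ax$ for all $x\ne q$. This is automatic if $q$ is fully mixed, or if $A$ is negative definite on vectors that sum to zero.*

(c) *The vector $LAq$ is added to everyone's initial weights, and $L$ is sufficiently large.*

*If $q$ is not pure, then in each case $\sum_{t<T}s(t)$ and $\mathbb ER(T)$ are both of exact order $\sqrt T$.*

**Proof:** Put $L=0$ in cases (a) and (b). Let $w^0$ be the initial weights before $LAq$ is added, and let $\omega$ be their range. The letters $c$ and $C$ denote positive constants, which may change from line to line. With $y(t)=\sum_{u<t}(x(u)-q)$, we have

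$$w(t)=w^0+(L+t)Aq+Ay(t)+M(t),\qquad M(t)=\sum_{u<t}A\big(e_{J(u)}-x(u)\big), \tag{15}$$

where $e_j$ is the $j$th unit vector.

*Step 1: unused strategies.* Let $\nu(t)=\sum_{i\notin I_q}x_i(t)$. By regularity, choose $\gamma>0$ such that $(Aq)_i\le q\cdot Aq-\gamma$ outside $I_q$. Suppose that

$$\|Ay(t)\|_\infty\le\gamma(L+t)/4. \tag{16}$$

By (15), an agent who plays outside $I_q$ must then have $\omega+2\|M(t)\|_\infty\ge\gamma t/2$. Hoeffding's inequality gives

$$\nu(t)\le\Pr[\omega\ge\gamma t/4]+2ne^{-\gamma^2t/32}. \tag{17}$$

The right side is summable, is $O(1/t)$, and does not depend on $L$.

*Step 2: consequences of the switching bound.* Put $H(t)=\mathbb E[W(t)-q\cdot w(t)]\ge0$. Then $H(0)\le\mathbb E\omega$, and (2) and (11) give

$$H(T)+\sum_{t<T}(q-x(t))\cdot Ax(t)\le\mathbb E\omega+\sum_{t<T}s(t)\le\mathbb E\omega+\Lambda\sqrt T. \tag{18}$$

Here $\Lambda$ is independent of $L$, by Proposition 1(a). In case (b), the summand on the left is a continuous nonnegative function of $x(t)$ that vanishes only at $q$. Its time average tends to zero, so (b) implies (a).

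The point $x(t)$ is within $2\nu(t)$ of the face of the simplex spanned by $I_q$. Hence (14) implies

$$(q-x(t))\cdot Ax(t)\ge\kappa|x(t)-q|^2-C\nu(t). \tag{19}$$

Also, for $i,i'\in I_q$,

$$H(T)\ge\min\{q_i,q_{i'}\}\ \mathbb E|w_i(T)-w_{i'}(T)|. \tag{20}$$

Suppose $T\ge1$ and $\sum_{t<T}\nu(t)\le C_0$. Then (18) and (19) bound both $H(T)$ and $\sum_{t<T}|x(t)-q|^2$ by $C\sqrt T$. By (20) and (15), $|\Pi Ay(T)|\le C\sqrt T$. Since $y(T)$ is within $2C_0$ of $U$, where $\Pi A$ is invertible, we conclude that

$$|y(T)|\le C\sqrt T,\qquad\sum_{t<T}|x(t)-q|^2\le C\sqrt T. \tag{21}$$

The constant depends on $C_0$, but not on $L$ or $T$.

In case (a), (16) holds for all large $t$. In case (c) it holds for all $t$, by induction. Indeed, it is trivial at date zero. If it holds before $T$, then (17) supplies a value of $C_0$ independent of $L$ and $T$. As $L+T\ge2\sqrt{LT}$, (21) gives (16) at $T$ once $L$ is large enough.

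In every case, therefore, $\nu(t)$ is summable and $O(1/t)$, and (21) holds for all $T\ge1$. This finishes the proof if $q$ is pure. Assume from now on that it is not.

*Step 3: beliefs become normal.* Let $\Sigma=\operatorname{diag}(q)-qq^\top$. The matrix $\operatorname{diag}(x)-xx^\top-\Sigma$ is the sum of a linear and a quadratic function of $x-q$. By (21), the covariance matrix of $\Pi M(t)/\sqrt t$ is therefore

$$\Omega+O(t^{-1/2}),\qquad\text{where }\ \Omega=\Pi A\Sigma A^\top\Pi.$$

The matrix $\Omega$ is positive definite on $U$. For if $z\in U$ and $z\cdot\Omega z=0$, then $A^\top z$ is constant on $I_q$. So $z\cdot Az=0$, and $z=0$ by (14).

Let $Z$ be a centred normal vector in $U$ with covariance $\Omega$. For $z\in U$, let $X(z)$ be the law of the index in $I_q$ that maximises $z_i+Z_i$. The map $X$ is smooth and Lipschitz. Put $z(t)=\Pi Ay(t)/\sqrt t$, which is bounded by (21).

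We use the following theorem of Bentkus (2005). Let $\xi_u$ be independent centred vectors in $\mathbf R^d$ whose sum has identity covariance. Then on every convex set, the law of the sum differs from the standard normal law by at most $Cd^{1/4}\sum\mathbb E|\xi_u|^3$.

Applied to $\Pi M(t)$, this gives an error $O(t^{-1/2})$. Replacing the covariance by $t\Omega$ costs another $O(t^{-1/2})$. The regions in which a given strategy leads within $I_q$ are convex, and $\Pi Aq=0$. Conditioning on $w^0$ in (15), we obtain

$$x(t)=\mathbb E\,X\big(z(t)+\Pi w^0/\sqrt t\big)+O(t^{-1/2})+O(\nu(t))=X(z(t))+O(t^{-1/2}). \tag{22}$$

*Step 4: convergence.* We use the expected maximum as a potential, as in the theory of perturbed best replies (Hofbauer and Sandholm, 2002). On $U$ define

$$\psi(z)=\mathbb E\max_{i\in I_q}(z_i+Z_i)-q\cdot z,\qquad\text{so that }\ \nabla\psi=X-q.$$

Its Hessian $Q(z)$ is bounded and satisfies

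$$h\cdot Q(z)h=\sum_{i<i'\text{ in }I_q}f_{ii'}(z)(h_i-h_{i'})^2,$$

where $f_{ii'}(z)>0$ is the density of a tie for first place between $i$ and $i'$. Thus $\psi$ is strongly convex on bounded subsets of $U$. Moreover $\psi(z)\ge\max_{i\in I_q}z_i-q\cdot z\ge c|z|$, so $\psi$ attains its minimum.

By (22) and the boundedness of $z(t)$,

$$z(t+1)=z(t)+t^{-1/2}\,\Pi A\nabla\psi(z(t))+O(1/t). \tag{23}$$

Put $V(t)=\psi(z(t))-\min\psi$ and $g(t)=|\nabla\psi(z(t))|$. Then $cV(t)\le g(t)^2\le CV(t)$. For large $t$, Taylor's theorem, (23) and (14) give

$$\begin{aligned}V(t+1)&\le V(t)-\kappa t^{-1/2}g(t)^2+Ct^{-1}\big(g(t)+g(t)^2\big)+Ct^{-2}\\&\le(1-ct^{-1/2})V(t)+Ct^{-3/2}.\end{aligned}$$

Multiplying by $t+1$, we have, for large $t$,

$$(t+1)V(t+1)\le(1-ct^{-1/2})\,tV(t)+Ct^{-1/2}.$$

So $tV(t)$ is bounded, and $g(t)=O(t^{-1/2})$. By (22), $x(t)=q+O(t^{-1/2})$.

*Step 5: the lower bounds.* For a comparison within $I_q$, Step 3 gives $\sigma_\alpha(T)\ge c\sqrt T$. By (12) and (20), $H(T)\ge c\sqrt T$ for large $T$. The sum on the left of (18) is bounded below, by (19). Hence $\sum_{t<T}s(t)\ge c\sqrt T-C$. Likewise

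$$\mathbb ER(T)\ge H(T)-H(0)+\sum_{t<T}(q-x(t))\cdot Ax(t)\ge c\sqrt T-C.$$

The upper bounds are Proposition 1 and Corollary 1. □

The matrix $Q$ has the form found in Lemma 2 of Hopkins (1995). By (23), the approximate shares $X=X(z(t))$ change in each round by $t^{-1/2}QAX+O(1/t)$. A positive definite dynamic thus emerges from the discrete process without any passage to continuous time. Its matrix is determined by the game, and the initial distribution of beliefs drops out.

## 6 Mixed Strategy Dynamics

Suppose now that an agent updates by (1) but plays $i$ with probability proportional to $\exp(\lambda w_i(t))$. Her learning rate $\lambda\in(0,\infty]$ is fixed over time, and $\lambda=\infty$ means fictitious play. When players respond to expected payoffs, exponential weights with a fixed rate can produce cycles and chaos (Palaiopanos, Panageas and Piliouras, 2017). Under Story 3 we need no upper bound on the rates and no heterogeneity of priors.

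**Proposition 3** *Let learning rates vary arbitrarily across agents. Suppose that in each population $\omega$ and $1/\lambda$ have finite means, and a positive share of agents have finite $\lambda$. Then expected regret is $O(\sqrt T)$ in every finite game. The equilibrium statements of Corollary 1 hold with $\epsilon(T)=O(T^{-1/2})$, and the conclusions of Proposition 2 about $x(t)$ and regret also hold.*

**Proof:** If the $g_i$ are independent standard Gumbel variables, then $i$ maximises $w_i+g_i/\lambda$ with probability proportional to $e^{\lambda w_i}$ (McFadden, 1974). Consider fictitious players with initial weights $w(0)+g/\lambda$, where $g$ is drawn once. By induction on $t$, they generate the same shares $x^k(t)$ as the given populations.

Expected regret depends only on these shares, because an agent's opponents are independent across dates and independent of her current action. The perturbed initial weights have full support, and their range has finite mean. Corollary 1 and Proposition 2 apply. □

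## 7 Finite Populations

In a finite population the shares are random and agents' histories are dependent. A law of large numbers would transfer Proposition 1 to any fixed horizon. We show that the bound survives for much longer.

Fix a two-player game. It is played either within one population of even size $N$, or between two populations of size $N$. Each round has a fresh, uniformly random perfect matching. Now $x^k(t)$ is the empirical distribution of strategies, $\pi_t$ is again their product, and $J(t)$ is the opponent's strategy or, with two populations, the profile played in the agent's match. We identify $\mathbf C$ with $\mathbf R^2$ and write $\langle\cdot,\cdot\rangle$ for its inner product.

**Lemma 4** *Attach complex numbers $z_a$ to the agents of a population and $y_b$ to the members of the opposing population (the same one if $K=1$), all of modulus at most one. Let $\bar z,\bar y$ be their averages, and put $\gamma=N^{-1}\sum_b|y_b-\bar y|^2$. If $b(a)$ is the opponent of $a$, then*

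$$\frac1N\sum_az_ay_{b(a)}=\bar z\,\bar y+\beta+\zeta,$$

*where $\beta$ is nonrandom and, for all $u\in\mathbf C$,*

$$|\beta|\le\frac2{N^2}\sum_b|y_b-\bar y|,\qquad\mathbb E\,e^{\langle u,\zeta\rangle}\le e^{32\gamma|u|^2/N}.$$

**Proof:** The left side less $\bar z\bar y$ equals $N^{-1}\sum_b(y_b-\bar y)z_{a(b)}$, where $a(b)$ is the opponent of $b$. Let $\beta$ be its mean. With two populations $\beta=0$. With one, $\mathbb Ez_{a(b)}=(N\bar z-z_b)/(N-1)$, which gives the stated bound.

Reveal the matching one pair at a time. At each step take the unmatched $b$ with the largest $|y_b-\bar y|$ and reveal her opponent. Exchanging two possible opponents gives a bijection between the corresponding completions of the matching. It changes the opponents of at most four agents, all previously unmatched. So the $l$th increment of the martingale of conditional expectations has modulus at most $8/N$ times the $l$th largest value of $|y_b-\bar y|$. The Azuma–Hoeffding bound on the moment generating function completes the proof. □

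The next lemma shows that sampling errors do not accumulate. At each frequency, a round of matching damps the existing error in proportion to the new variance it introduces.

Fix a population and a vector $\theta\in\mathbf R^{n_k}$. Let $\chi_t(\theta)$ be the population average of $\exp(\mathrm i\,\theta\cdot w(t))$. Let $\varphi_t(\theta)$ be the mean under $\pi_t$ of $y(j)=\exp(\mathrm i\,\theta\cdot a(\cdot,j))$.

**Lemma 5** *Suppose that distinct values of $y(j)$ are at least $\kappa/\sqrt N$ apart, where $\kappa>0$. Then there is a constant $C_\kappa$, depending only on $\kappa$, such that*

$$\xi_t=\tfrac1{16}\sqrt N\,\big(\chi_t-\chi_0\varphi_0\cdots\varphi_{t-1}\big)\qquad\text{satisfies}\qquad\mathbb E\,e^{|\xi_t|^2/2}\le1+C_\kappa t.$$

**Proof:** Condition on the history before the matching at $t$. Apply Lemma 4, taking $z_a$ to be $\exp(\mathrm i\,\theta\cdot w(t))$ at the weights of agent $a$, and $y_b$ to be the value of $y$ at the strategy of agent $b$. Then $\gamma=1-|\varphi_t|^2$, so $|\varphi_t|\le1-\gamma/2$. By the separation assumption,

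$$\frac1N\sum_b|y_b-\bar y|\le\frac1{N^2}\sum_{b,b'}|y_b-y_{b'}|\le\frac{\sqrt N}{\kappa N^2}\sum_{b,b'}|y_b-y_{b'}|^2=\frac{2\gamma\sqrt N}\kappa.$$

After rescaling, therefore,

$$\xi_{t+1}=\varphi_t\xi_t+\beta'+\zeta',\qquad|\beta'|\le\frac{\gamma}{4\kappa},\qquad\mathbb E\,e^{\langle u,\zeta'\rangle}\le e^{\gamma|u|^2/8}.$$

Put $h=\max\{|\xi_t|,1/\kappa,2\}$. Then $|\varphi_t\xi_t+\beta'|\le(1-\gamma/4)h$.

Write $e^{|\xi|^2/2}$ as the mean of $e^{\langle u,\xi\rangle}$ over a standard normal $u\in\mathbf R^2$. Integrating first over $\zeta'$ and then over $u$ shows that the conditional expectation of $e^{|\xi_{t+1}|^2/2}$ is at most

$$\frac1{1-\gamma/4}\exp\Big(\frac{|\varphi_t\xi_t+\beta'|^2}{2(1-\gamma/4)}\Big)\le\exp\Big(\frac\gamma2+\Big(1-\frac\gamma4\Big)\frac{h^2}2\Big)\le e^{h^2/2}\le e^{|\xi_t|^2/2}+C_\kappa.$$

Since $\xi_0=0$, the result follows by induction. □

**Proposition 4** *Fix a two-player game, and let initial weights be drawn independently from a fixed diverse distribution for each population. There is a constant $C$, independent of $N\ge2$ and $T\ge1$, such that each agent's expected number of switches in the first $T$ rounds is at most*

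$$C\Big(\sqrt T+T\sqrt{\log(NT)/N}\Big). \tag{24}$$

*If also $\mathbb E\omega<\infty$, a bound of the same form holds for her expected regret. If in addition there is one population and $q$ is a fully mixed ESS, it holds for $\sum_{t<T}\mathbb E|x(t)-q|^2$.*

**Proof:** Put $\varepsilon=\sqrt{\log(NT)/N}$. We may assume that $\varepsilon$ is below any fixed constant, as otherwise (24) is trivial. In particular, $\log(NT)\ge1$.

Divide the dates before $T$ into blocks of length $\lfloor\varepsilon^{-2}\rfloor$, the last possibly shorter. Restart $\sigma_\alpha$, $j^*$ and $Y_\alpha$ at the beginning of each block. Then $\sigma_\alpha\le2/\varepsilon$ throughout. We verify the conditions of Lemma 3 on every block, outside an event of probability at most $C/T$.

For each population take $f$ and $\rho$ from Lemma 2, and fix a real trigonometric polynomial $\tilde f$ uniformly within $\rho/4$ of $f$. Put $P=\lceil\sqrt N\rceil$. We use the finitely many frequencies of $\tilde f$, together with the frequencies $\theta$ defined by $\theta\cdot w=(l/P)p_\alpha(w)$ for integers $|l|<P$. All of them satisfy the hypothesis of Lemma 5 with a common $\kappa$ independent of $N$.

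By Lemma 5, Hoeffding's inequality and a union bound, outside an event of probability at most $C/T$ we have

$$|\chi_t-\chi_0\varphi_0\cdots\varphi_{t-1}|\le C\varepsilon,\qquad|\chi_0-\mathbb E\chi_0|\le C\varepsilon \tag{25}$$

for all these frequencies and all $t\le T$.

*Condition 1.* The population average of $\tilde f(w(t))$ is a fixed linear combination of the $\chi_t(\theta)$. Replace each $\chi_t$ by $(\mathbb E\chi_0)\varphi_0\cdots\varphi_{t-1}$. By (25), this changes the average by at most $C\varepsilon$.

For any realised history, $\varphi_0\cdots\varphi_{t-1}$ is the characteristic function of a probability distribution. The new expression is therefore a mixture over $u$ of the numbers $\mathbb E\tilde f(w(0)+u)$, each of which is at least $3\rho/4$ by (3). So the population average of $f(w(t))$ is at least $\rho/2-C\varepsilon\ge\rho/4$. At least this share of agents do not switch. As in Proposition 1, Condition 1 follows with a fixed $\delta$.

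*Condition 2.* For $|u|\le2$ we have $\cos u\le1-u^2/3$. At the frequency indexed by $l$ and $\alpha$, this gives

$$|\varphi_t|^2=\sum_{j,j'}\pi_t(j)\pi_t(j')\cos\Big(\frac lP\,[d_\alpha(j)-d_\alpha(j')]\Big)\le1-\frac23\Big(\frac lP\Big)^2v_\alpha(t).$$

Factors from earlier blocks have modulus at most one. By (25),

$$|\chi_t|\le C\exp\big(-l^2\sigma_\alpha(t)^2/(3P^2)\big)+C\varepsilon.$$

The Fejér kernel

$$\Big|\frac1P\sum_{l=0}^{P-1}e^{\mathrm ilp/P}\Big|^2=\sum_{|l|<P}\frac{P-|l|}{P^2}\,e^{\mathrm ilp/P}$$

is nonnegative, and is at least $\cos^2(1/2)$ for $|p|\le1$. Average it over the population. The share of agents with $|p_\alpha(w(t))|\le1$ is then at most

$$C\big(1/P+1/\sigma_\alpha(t)+\varepsilon\big)\le C/\sigma_\alpha(t). \tag{26}$$

This proves Condition 2, with a constant that depends on $d_{\min}$.

*Condition 3.* At date $t$, let $z_a$ indicate that agent $a$ has $|p_\alpha|\le1$. Let $y_b$ indicate that the strategy of $b$ gives $d_\alpha\ne m_\alpha(t)$. Both are determined before the matching. The increment of $Y_\alpha$ is at most

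$$\frac2N\sum_az_ay_{b(a)}=2(\bar z\,\bar y+\beta+\zeta).$$

By (26) and (6), $\bar z\bar y\le Cv_\alpha(t)/\sigma_\alpha(t)$. By (5), these terms sum to at most $C\sigma_\alpha(\tau)$ over the part of a block before $\tau$. The terms $\beta$ sum to at most 2, since $|\beta|\le2/N$ and a block has at most $N$ dates.

Finally, iterate the moment bound of Lemma 4 over at most $\varepsilon^{-2}$ dates. A given partial sum of the terms $\zeta$ exceeds $C$ with probability at most $(NT)^{-C^2/128}$. A union bound over $\alpha$ and $\tau$ proves Condition 3 outside a further event of probability at most $C/T$.

Lemma 3 now bounds the number of switches per agent in each block by a constant times the square root of its length. The total is at most $C(\sqrt T+T\varepsilon)$. The exceptional events add at most a constant to its expectation. Agents of a population are exchangeable, so (24) holds for each of them, and Lemma 1 gives the bound on regret.

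For the last assertion, the mixed strategy $q$ would earn $q\cdot Ax(t)$ on average across agents at date $t$. The conditional expectation of their actual average payoff is within $2/N$ of $x(t)\cdot Ax(t)$. By (14), expected regret is therefore at least $c\sum_{t<T}\mathbb E|x(t)-q|^2-2T/N$ for some $c>0$. □

Thus, for any tolerance, expected regret per round in a large population is below that tolerance at all horizons between a constant and $e^{cN}$, for some $c>0$.

## 8 Conclusion

Random matching is usually introduced to justify the myopia of learning rules. Our results show that it also changes how well those rules perform. In a diverse continuum population, differences in private experience give fictitious play square-root regret in every finite game. No agent needs to randomise or tune a learning rate. The example of Section 3 shows that pooling everyone's observations can destroy this property. That suggests an experimental test: in anti-coordination games, announcing aggregate play may lower payoffs.

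The results have limits. The regret bounds concern populations that all learn in this way, and give no protection against an arbitrary opponent. They do not imply convergence to Nash equilibrium in every game, since they are compatible with cycles of growing length. For a fixed finite population we have not determined what happens beyond exponential horizons. Finally, the constant in Proposition 1(b) is large, and we do not know its best dependence on the size of the game or of the shock.
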